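# When Is Prediction Enough? Graph Expressivity and the Exact Price of Skipping Calibration in Design-Based Inference Under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Under network interference, the regression adjustment with the smallest prediction error need not have the smallest variance. Recent methods therefore fit a graph neural network (GNN) and then calibrate it to the design. We ask whether a sufficiently expressive GNN makes calibration unnecessary, and answer this for exposures that count treated neighbors.

Least squares is variance-optimal in every such experiment exactly when the model is closed under aggregation by adjacency and common-neighbor count. Message passing of unlimited depth has this property on graphs without triangles or 4-cycles. On other graphs it can be infinitely less efficient than no adjustment.

At finite depth, adding $m$ suitable layers leaves a worst-case normalized excess variance of exactly $1/3$ over the calibrated original model, for every $m\ge1$. Averaging the least-squares fits across depths with fixed cosine weights lowers this to $\tan^2\{\pi/(4m+4)\}$. This constant is minimax among all rules that ignore the experiment, including nonlinear rules that know every potential outcome. The resulting estimator uses no exposure probabilities and is asymptotically normal on bounded-degree networks.

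## 1 Introduction

### 1.1 Background

Without interference, least squares within each treatment arm gives the variance-optimal linear adjustment (Lin, 2013). On a network, the variance is a quadratic form in the residuals whose matrix $\Lambda$ depends on the design, and least squares minimizes a different form. Shi, Lyu and Lu (2026) describe this as a mismatch between accuracy and efficiency. Their GAUGER procedure trains a GNN for prediction and then recalibrates it linearly to target the variance.

Their theory holds the features fixed, so it does not say how the mismatch depends on the architecture. Their main simulation suggests that it does. Calibration lowers the standard deviation from 0.202 to 0.170 for a linear model, and only from 0.127 to 0.124 for their best GNN. In their denser simulation, the gain remains large for both. This raises a question: *which GNNs, trained only for prediction, are already calibrated, and what do the others lose?*

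### 1.2 Our contributions

We first characterize the models with no mismatch (Theorem 3.1). The required expressivity is a variant of the Weisfeiler–Leman (WL) test in which pairs of units are labeled by their number of common neighbors. Ordinary message passing can miss this information only in the presence of triangles or 4-cycles, and the loss can then be infinite.

We then solve the finite-depth problem. The gain from calibrating a model is bounded by the predictive gain from one more layer, times the largest eigenvalue of $\Lambda$. Using the deeper fit does not secure the calibration gain, but a cosine-weighted average across depths does, up to an error of order $m^{-2}$ (Theorem 4.1). We compute the exact worst case of every average, and show that no rule ignoring the experiment improves on the cosine weights (Theorem 4.2).

Finally, we extend the guarantee to networks with few short cycles, to fits computed from observed data, and to the variance bound used for confidence intervals.

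### 1.3 Related work

Gao and Ding (2023) and Lu, Wang and Zhang (2024) give examples in which least squares harms precision on a network. Existing remedies minimize a design-dependent criterion (Middleton, 2018; Chang, 2023; Lu et al., 2024; Wang and Li, 2025; Shi et al., 2026; Yu, Zhao and Liu, 2026). We keep the squared loss and obtain one predictor whose guarantee covers all count-based experiments at once. To our knowledge, neither the graph characterization nor the minimax problem has been studied before. Appendix A credits the classical tools behind the proofs.

## 2 A design-based setup

Consider $n$ units with covariates $X_i$, joined by a simple undirected graph. Its adjacency matrix $\mathbf G$ has zero diagonal. Let $\mathcal N_i$ be the neighbors of $i$, let $A_i\in\{0,1\}$ be its treatment, and put $T_i=\sum_{j\in\mathcal N_i}A_j$. Throughout, an *experiment* is a design, an exposure mapping and two levels $d_1\ne d_2$ that satisfy the following.

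**Assumption 2.1 (Count-based experiments).**

- (a) The law of $(A_1,\dots,A_n)$ is invariant under permutations.
- (b) The exposure is $D_i=\varphi(\deg i,A_i,T_i)$ for some function $\varphi$. The observed outcome is $Y_i=Y_i^{(D_i)}$, and potential outcomes are fixed.
- (c) $\pi_i^{(k)}=\mathbb P(D_i=d_k)>0$ for all $i$ and $k=1,2$.

This covers Bernoulli and complete randomization, with exposures based on counts, fractions, thresholds or bins.

Write $y_i^{(k)}=Y_i^{(d_k)}$ and stack these values as $y\in\mathbb R^{2n}$. The target is $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(2)})$. Let $\hat 1_i^{(k)}=1(D_i=d_k)/\pi_i^{(k)}$. For predictions $f\in\mathbb R^{2n}$, the augmented inverse probability weighted (AIPW) estimator is

$$
\hat\tau_f=\frac1n\sum_{i=1}^n\sum_{k=1}^2(-1)^{k-1}\Big\{\hat 1_i^{(k)}\big(Y_i-f_i^{(k)}\big)+f_i^{(k)}\Big\}.
$$

With residuals $r=y-f$,

$$
n(\hat\tau_f-\tau)=\sum_i\Big\{(\hat 1_i^{(1)}-1)r_i^{(1)}-(\hat 1_i^{(2)}-1)r_i^{(2)}\Big\}.\tag{1}
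$$

Let $\Lambda$ be the covariance matrix of $(\hat 1^{(1)},-\hat 1^{(2)})$, with blocks $\Lambda_{kl}$ and largest eigenvalue $\lambda$. We write $\langle u,v\rangle=n^{-1}u^\top v$ and $\|u\|^2=\langle u,u\rangle$, and use $|u|$ for the Euclidean norm. By (1), $\hat\tau_f$ is unbiased for fixed $f$, and

$$
V(f):=n\operatorname{var}(\hat\tau_f)=\langle y-f,\Lambda(y-f)\rangle .
$$

Let $\Pi_a$ be the diagonal projection onto units of degree $a$. A *model* is a linear space $\mathcal H\subseteq\mathbb R^n$ that contains the constants and is preserved by every $\Pi_a$. That is, its features are interacted with degree. Predictions lie in $\mathcal H^2=\mathcal H\oplus\mathcal H$, and $P$ denotes the orthogonal projection onto this space.

Exposure probabilities depend only on degree. Hence, in every experiment, $Py$ minimizes the expected training loss $\sum_{i,k}\pi_i^{(k)}(y_i^{(k)}-f_i^{(k)})^2$ over $\mathcal H^2$. Define

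$$
\mathrm{MSE}(\mathcal H)=\|y-Py\|^2,\qquad V^*(\mathcal H)=\min_{f\in\mathcal H^2}V(f),\qquad \mathrm{gap}(\mathcal H)=V(Py)-V^*(\mathcal H).
$$

The value $V^*(\mathcal H)$ is what GAUGER targets when its features span $\mathcal H$. The gap measures the mismatch.

## 3 Expressivity under interference: when accuracy and efficiency agree

**Overlap matrices.** The *type* of a pair $i\ne j$ is

$$
\omega(i,j)=\big(\mathbf G_{ij},\,|\mathcal N_i\cap\mathcal N_j|\big).
$$

For $(e,t)\neq(0,0)$, let $\mathbf O_{e,t}$ be the 0/1 matrix of pairs of type $(e,t)$. These matrices split the two-hop dependency graph used by GAUGER according to type. A model is *closed* if every $\mathbf O_{e,t}$ maps it into itself.

**Theorem 3.1 (Models with no mismatch).** *For any graph and model $\mathcal H$, the following are equivalent.*

- *(a) $\mathrm{gap}(\mathcal H)=0$ for every experiment and every $y$.*
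- *(b) $V(Py)\le V(0)$ for every experiment and every $y$.*
- *(c) $\mathcal H$ is closed.*

*If $\mathcal H$ is not closed, then (b) fails for the direct effect with all neighbors treated, under Bernoulli$(p)$ assignment, for all but finitely many $p$.*

On the empty graph every model is closed, which recovers the population form of Lin's result.

**GNN models.** A *color model* consists of all vectors that are constant on the classes of a coloring, where a unit's color determines its degree. Start from $c_0(i)=(X_i,\deg i)$ and refine in one of two ways, with double braces denoting multisets:

$$
\begin{aligned}
\text{message passing:}\quad&c_{\ell+1}(i)=\big(c_\ell(i),\{\!\{c_\ell(j):j\in\mathcal N_i\}\!\}\big),\\
\text{overlap:}\quad&c_{\ell+1}(i)=\big(c_\ell(i),\{\!\{(\omega(i,j),c_\ell(j)):j\ne i,\ \omega(i,j)\ne(0,0)\}\!\}\big).
\end{aligned}
$$

Call the resulting color models $\mathcal H_\ell^{\rm mp}$ and $\mathcal H^{\rm ov}_\ell$. Both sequences stabilize, at $\mathcal H_\infty^{\rm mp}$ and $\mathcal H_\infty^{\rm ov}$.

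The first refinement is the one-dimensional WL test. An $\ell$-layer message-passing GNN with inputs $c_0$ gives equal outputs to units of equal color, and some such GNN separates all colors on a given graph (Xu et al., 2019; Morris et al., 2019). So $\mathcal H^{\rm mp}_\ell$ is what these networks express with unrestricted width and output head. The second refinement corresponds to passing messages over two-hop pairs with $\omega$ as an edge feature.

**Corollary 3.2 (The required expressivity).** *Among color models containing $\mathcal H_0^{\rm ov}$, the smallest one with no mismatch is $\mathcal H^{\rm ov}_\infty$. The model $\mathcal H_\infty^{\rm mp}$ has no mismatch if and only if it equals $\mathcal H_\infty^{\rm ov}$. This equality holds whenever the graph has no triangle or 4-cycle.*

**Proposition 3.3 (Message passing can fail at every depth).** *There are arbitrarily large connected 3-regular graphs, with a binary covariate, bounded outcomes and a Bernoulli$(1/2)$ experiment, such that for every $\ell$ the fit $Py$ in $\mathcal H^{\rm mp}_\ell$ explains half of the outcome variance, while*

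$$
V(Py)=2\qquad\text{and}\qquad V(0)=0 .
$$

## 4 Model construction without calibration

### 4.1 Averaging across depths

On an irregular graph, $\mathcal H^{\rm ov}_\infty$ may give each unit its own color, and then it cannot be fitted. We therefore turn to finite depth. A *ladder* is a sequence of models $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ such that

$$
\mathbf O_{e,t}\mathcal H_\ell\subseteq\mathcal H_{\ell+1}\qquad\text{for all }\ell\text{ and }(e,t)\ne(0,0).
$$

For any starting depth $L$, the sequence $(\mathcal H^{\rm ov}_{L+\ell})_\ell$ is a ladder. So is $(\mathcal H^{\rm mp}_{L+2\ell})_\ell$ on graphs without triangles or 4-cycles (Appendix B.3). Any model also starts a ladder, obtained by repeatedly adding the features $\Pi_a\mathbf O_{e,t}h$ for $h$ in the current model.

Fix $m\ge0$ and put $\theta=\pi/(2m+2)$. The procedure has two stages.

- **(S1) Prediction.** Compute the least-squares fits $P_0y,\dots,P_my$ in $\mathcal H_0,\dots,\mathcal H_m$.
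- **(S2) Averaging.** Form $f^w=\sum_{\ell=0}^m w_\ell P_\ell y$ with the *cosine weights*

$$
w_0^\star=\tan(\theta/2),\qquad w_\ell^\star=2\tan(\theta/2)\cos(\ell\theta),\quad 1\le\ell\le m.\tag{2}
$$

These weights are positive and sum to one. They depend on nothing but $m$. Section 5.2 gives the version computed from observed data.

### 4.2 Theoretical insights

For any nonnegative weights $w_0,\dots,w_m$ with sum one, let $\chi_\ell=\sum_{j<\ell}w_j$. With the convention $0/0=0$, define

$$
R(w)=\max\Big\{w_0^2,\ \max_{1\le\ell\le m}\frac{w_\ell^2}{4-(\chi_\ell+\chi_{\ell+1})^2}\Big\},\qquad \epsilon_m=\tan^2\frac{\pi}{4m+4}.
$$

Note that $\epsilon_m\le(m+1)^{-2}$.

**Theorem 4.1 (Variance guarantee).** *For every graph, ladder, experiment and outcome vector,*

$$
V(f^w)\le V^*(\mathcal H_0)+R(w)\,\lambda\,\big\{\mathrm{MSE}(\mathcal H_0)-\mathrm{MSE}(\mathcal H_{m+1})\big\}.\tag{3}
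$$

*The cosine weights have $R(w^\star)=\epsilon_m$.*

Taking $m=0$ and shifting the ladder gives

$$
\mathrm{gap}(\mathcal H_\ell)\le\lambda\big\{\mathrm{MSE}(\mathcal H_\ell)-\mathrm{MSE}(\mathcal H_{\ell+1})\big\},\qquad\sum_{\ell\ge0}\mathrm{gap}(\mathcal H_\ell)\le\lambda\,\mathrm{MSE}(\mathcal H_0).
$$

Thus calibration can help only where one more layer would improve prediction.

To state optimality, take $\mathcal H_\ell=\mathcal H^{\rm ov}_\ell$. When $\mathrm{MSE}(\mathcal H_0)>0$, define the regret

$$
\mathrm{Reg}(f)=\frac{V(f)-V^*(\mathcal H_0)}{\lambda\,\mathrm{MSE}(\mathcal H_0)}.
$$

The denominator is the largest variance that any residual with the base model's prediction error could have. A *design-blind rule of depth $m$* is any map from $(\mathbf G,X,y)$ to a prediction $f\in\mathcal H_m^2$. It may be nonlinear and may use all of $y$, but it is not told the experiment.

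**Theorem 4.2 (The exact price of skipping calibration).** *Let suprema range over graphs, covariates, outcomes and experiments.*

- *(a) For every $m\ge0$,*
$$
\inf_{\text{design-blind rules of depth }m}\ \sup\ \mathrm{Reg}=\tan^2\frac{\pi}{4m+4},
$$
*and the cosine average attains the infimum.*
- *(b) For every weight vector $w$, $\ \sup\mathrm{Reg}(f^w)=R(w)$.*
- *(c) On a disjoint union of two paths, there are $X$, $y$ and two experiments with the following properties. Every $f\in\mathcal H_m^2$ has regret at least $1/\{4(m+1)^2\}$ in one of the experiments. Each of $P_0y,\dots,P_my$ has regret at least $1/\{4(m+1)\}$ in both.*

*Parts (a) and (b) remain true when restricted to graphs of girth at least 8, Bernoulli$(1/2)$ assignment, and exposure probabilities at least $1/4$. On those graphs they also hold with $\mathcal H_\ell=\mathcal H^{\rm mp}_{2\ell}$.*

The theorem has three consequences.

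1. **Depth alone does not replace calibration.** The deepest fit $P_my$ is the most accurate one. Its worst-case regret is $1/3$ for every $m\ge1$.
2. **Selection is weaker than averaging.** By (c), even an oracle that picks the best single depth cannot beat order $1/m$.
3. **The weights matter.** Uniform weights have worst-case regret $1/(4m+3)$ for $m\ge3$. Cosine weights achieve order $m^{-2}$.

## 5 GNN-assisted estimation by prediction alone

### 5.1 Using ordinary message passing

Ordinary layers suffice when short cycles are rare.

**Proposition 5.1 (Few short cycles).** *Suppose $|y_i^{(k)}|\le B$. Let $\beta$ be the fraction of units within distance $2m$ of a triangle or 4-cycle. The cosine average $f$ of the fits in $\mathcal H^{\rm mp}_L,\mathcal H^{\rm mp}_{L+2},\dots,\mathcal H^{\rm mp}_{L+2m}$ satisfies*

$$
\sqrt{V(f)}\le\sqrt{V^*(\mathcal H_L^{\rm mp})+\epsilon_m\lambda\,\mathrm{MSE}(\mathcal H_L^{\rm mp})}+4B\sqrt{\lambda\beta}.
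$$

### 5.2 The fitted estimator

Let $\hat f_\ell^{(k)}\in\mathcal H_\ell$ be the unweighted least-squares fit to the units with $D_i=d_k$. If it is not unique, take the one of minimum norm. Define

$$
\hat\tau^w=\sum_{\ell=0}^m w_\ell\cdot\frac1n\sum_{i=1}^n\big(\hat f^{(1)}_{\ell,i}-\hat f^{(2)}_{\ell,i}\big).
$$

Computing it requires neither marginal nor joint exposure probabilities.

**Theorem 5.2 (Estimation error and asymptotic normality).** *Suppose $|y_i^{(k)}|\le B$, and let $K=\dim\mathcal H_m$.*

- *(a) For a ladder of color models, $\ \mathbb E|\hat\tau^w-\hat\tau_{f^w}|\le6\lambda BK/n$.*
- *(b) For any ladder, let $\zeta$ be the largest diagonal entry of the projection onto $\mathcal H_m$. Outside an event of probability at most $8\lambda K\zeta$, the difference $|\hat\tau^w-\hat\tau_{f^w}|$ is bounded by a random variable with mean at most $4\lambda B\sqrt{K\zeta/n}$.*
- *(c) Take $\mathcal H_\ell=\mathcal H^{\rm ov}_{L+\ell}$ and Bernoulli$(p)$ assignment. Let $n\to\infty$ with $p\in(0,1)$, $L$, $m$ and $B$ fixed, with bounded degrees, and with covariates in a fixed finite set. If $\liminf V(f^w)>0$, then*
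$$
\sqrt{n/V(f^w)}\,(\hat\tau^w-\tau)\xrightarrow{d}\mathcal N(0,1).
$$

### 5.3 The same fit controls the variance bound

Confidence intervals use an upper bound on the variance. Minimizing the bound and minimizing the variance generally require different calibrations (Yu et al., 2026). The variance estimator of Shi et al. (2026) is increasing in two terms, one for each level. These terms estimate the bounds $n^{-2}r^{(k)\top}Q_kr^{(k)}$ of Aronow and Samii (2017), where

$$
Q_k=\Lambda_{kk}+\sum_{i<j:\ \mathbb P(D_i=D_j=d_k)=0}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top .
$$

**Proposition 5.3.** *For the ladder $\mathcal H^{\rm ov}_{L+\ell}$ and $k=1,2$, inequality (3) also holds with $V(f)$ replaced by $n^{-1}r^{(k)\top}Q_kr^{(k)}$, with $V^*$ the corresponding minimum, and with $\lambda$ the largest eigenvalue of $Q_k$.*

## 6 Numerical illustration

The values below come from closed formulas. The first three rows give the exact worst-case regret from Theorem 4.2(b). The last two give the ratio $V/V^*(\mathcal H_0)$ on the paths of Theorem 4.2(c), where it equals $1+\sum_\ell w_\ell^2$.

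| Quantity | Predictor | $m=1$ | $m=3$ | $m=7$ | $m=15$ |
|---|---|---|---|---|---|
| Worst-case regret | Deepest fit | 0.333 | 0.333 | 0.333 | 0.333 |
| Worst-case regret | Uniform average | 0.250 | 0.067 | 0.032 | 0.016 |
| Worst-case regret | Cosine average | 0.172 | 0.040 | 0.0097 | 0.0024 |
| Variance ratio on paths | Deepest fit | 2 | 2 | 2 | 2 |
| Variance ratio on paths | Cosine average | 1.51 | 1.28 | 1.15 | 1.07 |

On the paths, going from depth $0$ to depth $m$ divides the prediction error by $m+1$ and leaves the variance unchanged. The cosine average predicts worse than the deepest fit, yet its variance approaches the optimum.

## 7 Discussion

For count-based experiments, the mismatch between accuracy and efficiency is governed by expressivity. It vanishes exactly for closed models. At finite depth, the unavoidable price of ignoring the experiment is $\epsilon_m$, and an average of ordinary least-squares fits attains it.

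The guarantee is additive, and it compares a deeper uncalibrated model with a shallower calibrated one. Oracle calibration of the deeper model would be at least as good. The dimension of a ladder can grow quickly, which limits the depth that Theorem 5.2 supports at a given sample size. Our fits are exact least-squares fits, and we do not analyze gradient training of narrow networks. Cluster randomization and misspecified exposure mappings fall outside Assumption 2.1 and remain open.

## Appendix A. Detailed related work

**Least squares and invariance.** Ordinary and generalized least squares agree exactly when the covariance matrix preserves the model space (Kruskal, 1968). Theorem 3.1 uses this criterion. Its new content is the description of the models preserved by all count-based experiments. The link between invariant spaces and color refinement is standard (Grohe et al., 2014). Fan et al. (2025) prove optimality of least-squares adjustment for direct effects in a random-network setting. The identity between imputation and AIPW estimators used in Theorem 5.2 is familiar without interference (Guo and Basse, 2023).

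**GNN expressivity.** Leung and Loupos (2022) use WL function classes to study network confounding in observational data. Chen et al. (2020) establish limits on the substructures that message passing can count. Multi-hop messages and neighborhood-overlap features are existing architectural ideas (Feng et al., 2022; Wijesinghe and Wang, 2022). Corollary 3.2 identifies the version that efficient adjustment requires.

**Localization.** Replacing a sharp cutoff by a trigonometric one is the idea of the IMS localization formula (Cycon et al., 1987). Related truncation bounds for band matrices appear in Chandler-Wilde et al. (2023). We apply this idea with GNN depth in the role of position. The proofs below do not rely on those results.

## Appendix B. Proofs

### B.1 Statement and proof of Lemma B.1

Call an $n\times n$ matrix *typed* if its $(i,i)$ entry depends only on $\deg i$, and its $(i,j)$ entry for $i\ne j$ depends only on $(\deg i,\deg j,\omega(i,j))$.

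**Lemma B.1.** *In every experiment, $\pi_i^{(k)}$ depends only on $\deg i$. The matrices $\{\mathbb P(D_i=d_k,D_j=d_l)\}_{ij}$ and $\Lambda_{kl}$ are typed. In every ladder, a typed matrix maps $\mathcal H_\ell$ into $\mathcal H_{\ell+1}$. In particular, $\Lambda\mathcal H_\ell^2\subseteq\mathcal H_{\ell+1}^2$.*

*Proof.* The first claim follows from exchangeability. For a pair of type $(e,t)$, consider the disjoint sets

$$
\{i\},\quad\{j\},\quad\mathcal N_i\cap\mathcal N_j,\quad\mathcal N_i\setminus(\mathcal N_j\cup\{j\}),\quad\mathcal N_j\setminus(\mathcal N_i\cup\{i\}).
$$

Their sizes are $1$, $1$, $t$, $\deg i-t-e$ and $\deg j-t-e$. Given the degrees and the type, $(D_i,D_j)$ is a fixed function of the numbers treated in these sets. By exchangeability, the joint law of those numbers depends only on the sizes. This proves the second claim.

A typed matrix is a linear combination of matrices $\Pi_a$, $\Pi_a\mathbf O_{e,t}\Pi_b$ and $\Pi_a(\mathbf 1\mathbf 1^\top-I-\sum\mathbf O_{e,t})\Pi_b$. Each of these maps $\mathcal H_\ell$ into $\mathcal H_{\ell+1}$. ∎

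### B.2 Proof of Theorem 3.1

If $\mathcal H$ is closed, the constant sequence $\mathcal H,\mathcal H,\dots$ is a ladder, so $\Lambda$ preserves $\mathcal H^2$. For $g\in\mathcal H^2$ we then have $\langle\Lambda g,y-Py\rangle=0$, and so $V(Py+g)=V(Py)+\langle g,\Lambda g\rangle$. Thus (c) implies (a). Since $0\in\mathcal H^2$, (a) implies (b).

Suppose that the inequality in (b) holds for all $y$ in one experiment. Take $y=r+sg$ with $r\perp\mathcal H^2$ and $g\in\mathcal H^2$. Then $2s\langle r,\Lambda g\rangle+s^2\langle g,\Lambda g\rangle\ge0$ for all real $s$, so $\langle r,\Lambda g\rangle=0$. Hence $\Lambda$ preserves $\mathcal H^2$, and $\Lambda_{11}$ and $\Lambda_{22}$ preserve $\mathcal H$.

Now let $d_1$ mean $\{A_i=1,T_i=\deg i\}$ and let $d_2$ mean $\{A_i=0,T_i=\deg i\}$. Use Bernoulli$(p)$ assignment and put $x=1/p$. The closed neighborhoods of a pair of type $(e,t)$ share $t+2e$ units. Adjacent units cannot both be at level $d_2$. Up to diagonal matrices that depend only on degree, this gives

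$$
\Lambda_{11}=\sum_{(e,t)\ne(0,0)}(x^{t+2e}-1)\mathbf O_{e,t},\qquad
\Lambda_{22}=\sum_{t\ge1}(x^t-1)\mathbf O_{0,t}-\sum_{t\ge0}\mathbf O_{1,t}.
$$

Fix $h\in\mathcal H$ and $v\perp\mathcal H$. If (b) holds for infinitely many $p$, the polynomials $v^\top\Lambda_{22}h$ and $v^\top\Lambda_{11}h$ in $x$ vanish identically. The coefficient of $x^t$ in the first gives $v^\top\mathbf O_{0,t}h=0$ for $t\ge1$. The coefficient of $x^{t+2}$ in the second then gives $v^\top\mathbf O_{1,t}h=0$ for $t\ge0$. So $\mathcal H$ is closed. ∎

### B.3 Proof of Corollary 3.2

For a color class $C$, the entry $(\mathbf O_{e,t}\mathbf 1_C)_i$ counts the members of $C$ that have type $(e,t)$ with $i$. Therefore $\mathcal H^{\rm ov}_{\ell+1}$ is the smallest color model containing $\mathcal H^{\rm ov}_\ell$ and every $\mathbf O_{e,t}\mathcal H^{\rm ov}_\ell$. These models form a ladder, and their limit is closed. By induction, any closed color model containing $\mathcal H_0^{\rm ov}$ contains all of them. Theorem 3.1 gives the first claim.

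The same description holds for message passing, with $\mathbf G=\sum_t\mathbf O_{1,t}$ in place of the overlap matrices. Hence $\mathcal H_\infty^{\rm mp}\subseteq\mathcal H_\infty^{\rm ov}$, and the second claim follows from the first.

Let $\mathcal S$ be the set of units lying on a triangle or 4-cycle. For $i\notin\mathcal S$, row $i$ of $\mathbf O_{1,0}$ equals row $i$ of $\mathbf G$, and row $i$ of $\mathbf O_{0,1}$ equals row $i$ of $\mathbf G^2-\operatorname{diag}(\deg)$. Row $i$ of every other overlap matrix is zero. Writing $\mathbb R^{\mathcal S}$ for the vectors supported on $\mathcal S$, we obtain

$$
\mathbf O_{e,t}\mathcal H_\ell^{\rm mp}\subseteq\mathcal H_{\ell+2}^{\rm mp}+\mathbb R^{\mathcal S}.\tag{4}
$$

When $\mathcal S$ is empty, $(\mathcal H^{\rm mp}_{L+2\ell})_\ell$ is therefore a ladder and $\mathcal H^{\rm mp}_\infty$ is closed. ∎

### B.4 Proof of Proposition 3.3

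Take $n/4\ge3$ groups $\{a_j,b_j,u_j,v_j\}$, indexed cyclically. Join all pairs within each group except $a_jb_j$, and join $b_j$ to $a_{j+1}$. Put $X=1$ on $a_j,u_j$ and $X=-1$ on $b_j,v_j$. Each unit has one neighbor of its own sign and two of the opposite sign. Hence $\mathcal H_\ell^{\rm mp}=\operatorname{span}(\mathbf 1,X)$ for all $\ell$.

At both levels, set $y=X$ on $u_j,v_j$ and $y=0$ on $a_j,b_j$. The least-squares fit is $X/2$, and it halves the sum of squares.

Let $d_1$ mean that the whole closed neighborhood is treated, and $d_2$ that none of it is. Put $Z_i=\hat 1_i^{(1)}-\hat 1_i^{(2)}$. Units $u_j$ and $v_j$ have the same closed neighborhood, so $Z_{u_j}=Z_{v_j}$. By (1), $V(0)=0$ and

$$
n(\hat\tau_{Py}-\tau)=-\tfrac12\sum_j(Z_{a_j}-Z_{b_j}).
$$

We have $\mathbb EZ_i=0$. If two closed neighborhoods share $c\ge1$ units, then $\mathbb EZ_iZ_{i'}=2^{c+1}$. Each $Z_i$ thus has variance 32. Among the $a$'s and $b$'s, the only overlapping pairs are $(a_j,b_j)$ and $(b_j,a_{j+1})$, each with covariance 8. The displayed variable has variance $\frac14\cdot\frac n4(64-32)=2n$, so $V(Py)=2$. ∎

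### B.5 Proof of Theorem 4.1 and Proposition 5.3

Let $Q$ be any positive semidefinite matrix with $Q\mathcal H_\ell^2\subseteq\mathcal H_{\ell+1}^2$ for all $\ell$. Write $q(u)=\langle u,Qu\rangle$ and $M=m+1$. Decompose $\mathbb R^{2n}$ into the orthogonal spaces

$$
W_0=\mathcal H_0^2,\qquad W_\ell=\mathcal H_\ell^2\ominus\mathcal H_{\ell-1}^2\quad(1\le\ell\le M),\qquad W_{M+1}=(\mathcal H_M^2)^\perp .
$$

By the assumption on $Q$ and its symmetry, $QW_\ell\perp W_j$ whenever $|\ell-j|\ge2$.

Fix $g\in\mathcal H_0^2$, and let $u_\ell$ be the component of $y-g$ in $W_\ell$. For $\ell\ge1$ it is also the component of $y$. Set $\chi_{M+1}=1$. Let $\eta_\ell=(-1)^\ell$ for $1\le\ell\le M$, with $\eta_0=\eta_{M+1}=0$, and put $\tilde y=\sum_\ell\eta_\ell u_\ell$. Then

$$
y-f^w=\sum_\ell\chi_\ell u_\ell,\qquad\|\tilde y\|^2=\mathrm{MSE}(\mathcal H_0)-\mathrm{MSE}(\mathcal H_M).
$$

With $R=R(w)$ and $C_{\ell j}=1+R\eta_\ell\eta_j-\chi_\ell\chi_j$, expanding gives

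$$
q(y-g)+R\,q(\tilde y)-q(y-f^w)=\sum_{|\ell-j|\le1}C_{\ell j}\langle u_\ell,Qu_j\rangle.\tag{5}
$$

Every $C_{\ell\ell}$ is nonnegative, and

$$
C_{\ell\ell}C_{\ell+1,\ell+1}-C_{\ell,\ell+1}^2=
\begin{cases}
R-w_0^2,&\ell=0,\\
R\{4-(\chi_\ell+\chi_{\ell+1})^2\}-w_\ell^2,&1\le\ell\le m,\\
0,&\ell=M.
\end{cases}
$$

These determinants are nonnegative by the definition of $R(w)$. We can therefore choose vectors $v_0,\dots,v_{M+1}\in\mathbb R^2$, one after another, with $|v_\ell|^2=C_{\ell\ell}$ and $v_\ell^\top v_{\ell+1}=C_{\ell,\ell+1}$. Terms with $|\ell-j|\ge2$ vanish, so the right side of (5) equals

$$
\sum_{a=1}^2q\Big(\sum_\ell v_{\ell,a}u_\ell\Big)\ge0 .
$$

Now use $q(\tilde y)\le\lambda_{\max}(Q)\|\tilde y\|^2$ and minimize over $g$. By Lemma B.1 we may take $Q=\Lambda$, which proves (3).

For the weights (2), telescoping gives

$$
\chi_\ell=\frac{\sin\{(\ell-\frac12)\theta\}}{\cos(\theta/2)},\qquad1\le\ell\le M.
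$$

Hence $\chi_M=1$, and $\chi_\ell+\chi_{\ell+1}=2\sin(\ell\theta)$ for $1\le\ell\le m$. Every term in $R(w^\star)$ then equals $\tan^2(\theta/2)=\epsilon_m$.

For Proposition 5.3, write $Q_k=\Lambda_{kk}+\mathbf K+\operatorname{diag}(\mathbf K\mathbf 1)$. Here $\mathbf K$ is the 0/1 matrix of pairs that cannot both be at level $d_k$. By Lemma B.1, $\Lambda_{kk}$ and $\mathbf K$ are typed, and $\mathbf K\mathbf 1\in\mathcal H_1$. Color models are closed under entrywise products, so $Q_k\mathcal H_\ell\subseteq\mathcal H_{\ell+1}$. Apply the argument above to $Q_k$ padded with zero blocks. ∎

### B.6 Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1. All lower bounds come from one family of networks. Let $M=m+1$.

**Step 1: the network.** Fix positive integers $\nu_0,\dots,\nu_M$ and positive reals $z_1,\dots,z_M$. Put $z_0=z_{M+1}=0$. For a large parameter $\kappa$ and $1\le\ell\le M$, define

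$$
b_\ell=\frac{z_{\ell-1}+z_\ell}{\nu_{\ell-1}}+\frac{z_\ell+z_{\ell+1}}{\nu_\ell},\qquad
\mu_\ell=\Big\lceil\frac{\kappa z_\ell}{b_\ell\nu_{\ell-1}\nu_\ell}\Big\rceil,\qquad N_\ell=\mu_\ell\nu_{\ell-1}\nu_\ell .
$$

Let $s=\max_\ell\mu_\ell$. The graph has three kinds of vertices.

- *Hubs.* These form disjoint sets $U_\ell=\{1,\dots,\nu_\ell\}\times\mathbb Z_s$ for $0\le\ell\le M$.
- *Connectors.* Let $1\le\ell\le M$. For each $(a,c)\in U_{\ell-1}$, each $1\le a'\le\nu_\ell$ and each $1\le j\le\mu_\ell$, add a vertex adjacent to $(a,c)$ and to $(a',c+j)\in U_\ell$. These $sN_\ell$ vertices form $E_\ell$.
- *Leaves.* Attach one leaf to each hub in $U_0$. These form $E_0$.

A hub in $U_{\ell-1}$ has $N_\ell/\nu_{\ell-1}$ neighbors in $E_\ell$, and a hub in $U_\ell$ has $N_\ell/\nu_\ell$. No two connectors join the same pair of hubs. Apart from its leaves, the graph is a subdivided simple bipartite graph, so its girth is at least 8. The set $E_\ell$ consists exactly of the vertices at distance $2\ell$ from $E_0$.

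Take two disjoint copies, labeled $+$ and $-$. Set $X=\pm1$ on $E_0^\pm$ and $X=0$ elsewhere. At both levels, set

$$
y_i=\pm(-1)^\ell\frac{z_\ell}{2N_\ell}\qquad\text{for }i\in E_\ell^\pm,\ 1\le\ell\le M,
$$

and $y_i=0$ elsewhere.

One overlap round, or two message-passing rounds, carries information over distance two. Induction on $\ell$ gives two facts, for both $\mathcal H^{\rm ov}_\ell$ and $\mathcal H^{\rm mp}_{2\ell}$:

- A vertex farther than $2\ell$ from the leaves has the same color as its counterpart in the other copy.
- For $d\le2\ell$, the vertices within distance $d$ of $E_0^+$ form a union of color classes, and likewise for $E_0^-$.

Consequently, $P_\ell y$ is the restriction of $y$ to $E_1^\pm\cup\dots\cup E_\ell^\pm$. In particular, $P_0y=0$. Also, every $f\in\mathcal H_m^2$ agrees on corresponding vertices of $E_M^+$ and $E_M^-$.

**Step 2: two experiments.** Use Bernoulli$(1/2)$ assignment and write $\xi_j=2A_j-1$. In experiment $\sigma=1$, level $d_1$ means $T_i>\deg i/2$, level $d_2$ means $T_i<\deg i/2$, and ties form a third level. Experiment $\sigma=-1$ interchanges $d_1$ and $d_2$ at units of degree one. In both, $\pi_i^{(k)}\ge1/4$.

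Let $r$ be a residual vector on one copy, and put $\rho_i=r_i^{(1)}+r_i^{(2)}$ and $\delta_i=r_i^{(1)}-r_i^{(2)}$. In (1), a connector between hubs $h,h'$ contributes

$$
\rho_i(\xi_h+\xi_{h'})+\delta_i\xi_h\xi_{h'} .
$$

A leaf attached to $h$ contributes $\sigma\rho_i\xi_h$. The hub terms depend only on the treatments of connectors and leaves, so they are independent of these contributions. The variance of the sum over one copy is therefore

$$
q_\sigma(r)=\sum_{\text{hubs }h}\Big(\sum_{i\in\mathcal N_h}\sigma_i\rho_i\Big)^2+\sum_{\text{connectors }i}\delta_i^2+\operatorname{var}(\text{hub terms}),\tag{6}
$$

where $\sigma_i=\sigma$ on $E_0$ and $\sigma_i=1$ on connectors.

Put $x_\ell=(-1)^\ell s^{-1}\sum_{i\in E_\ell}\rho_i$. Applying Cauchy–Schwarz within each $U_\ell$ gives

$$
\frac{q_\sigma(r)}s\ge\frac{(x_1-\sigma x_0)^2}{\nu_0}+\sum_{\ell=1}^m\frac{(x_{\ell+1}-x_\ell)^2}{\nu_\ell}+\frac{x_M^2}{\nu_M}.\tag{7}
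$$

Equality holds if $r$ vanishes on hubs, agrees at the two levels, and is constant on each $E_\ell$.

**Step 3: the normalizer.** Expand the hub terms in the orthonormal basis of products of the $\xi_j$. Each treatment affects at most two hubs, so each nonconstant product occurs in at most two terms. The term of hub $h$ has variance at most $4|r_h|^2$. The last term of (6) is thus at most $8\sum_h|r_h|^2$.

Let $\mathbf J$ be the hub-by-connector incidence matrix. The nonnegative matrix $\mathbf J^\top\mathbf J$ maps the positive vector equal to $z_\ell/N_\ell$ on $E_\ell$ to the vector equal to $b_\ell$ on $E_\ell$. Its spectral radius is therefore at most $\max_\ell N_\ell b_\ell/z_\ell=\kappa+O(1)$. Including the leaves adds a 0/1 diagonal matrix to $\mathbf J\mathbf J^\top$. Since $\rho_i^2+\delta_i^2=2|r_i|^2$, equation (6) yields $\lambda\le2\kappa+O(1)$ in both experiments.

Since $N_\ell\ge\kappa z_\ell/b_\ell$, we also have

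$$
n\,\mathrm{MSE}(\mathcal H_0)=s\sum_{\ell=1}^M\frac{z_\ell^2}{N_\ell}\le\frac s\kappa\sum_{\ell=1}^Mz_\ell b_\ell .
$$

Hence, as $\kappa\to\infty$,

$$
\frac n{2s}\,\lambda\,\mathrm{MSE}(\mathcal H_0)\le\sum_{\ell=0}^M\frac{(z_\ell+z_{\ell+1})^2}{\nu_\ell}+o(1).\tag{8}
$$

**Step 4: the calibrated competitor.** Predict $cX$ at both levels. This prediction lies in $\mathcal H_0^2$. On the $+$ copy its residual has $x_\ell=z_\ell$ for $\ell\ge1$, and we can choose $c$ so that $\sigma x_0=z_1$. Equality in (7) gives

$$
\frac n{2s}V^*(\mathcal H_0)\le\sum_{\ell=1}^m\frac{(z_{\ell+1}-z_\ell)^2}{\nu_\ell}+\frac{z_M^2}{\nu_M}.\tag{9}
$$

**Step 5: proof of (a).** A design-blind rule returns the same $f\in\mathcal H_m^2$ in both experiments. Let $r^\pm$ be its residuals on the two copies, and put $r=(r^+-r^-)/2$. By convexity,

$$
nV(f)=q_\sigma(r^+)+q_\sigma(r^-)\ge2q_\sigma(r).
$$

By Step 1, $r$ has $x_M=z_M$. Choose $\sigma$ with $\sigma x_0x_1\le0$, so that $(x_1-\sigma x_0)^2\ge x_1^2$. Then (7) and Cauchy–Schwarz give

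$$
\frac n{2s}V(f)\ge\frac{z_M^2}{\nu_0+\dots+\nu_m}+\frac{z_M^2}{\nu_M}.\tag{10}
$$

Combine (8), (9) and (10). Let $\kappa\to\infty$ and then $\nu_M\to\infty$. Whenever the numerator below is positive,

$$
\sup\mathrm{Reg}\ \ge\ \frac{z_M^2\big/\sum_{\ell=0}^m\nu_\ell-\sum_{\ell=1}^m(z_{\ell+1}-z_\ell)^2/\nu_\ell}{\sum_{\ell=0}^m(z_\ell+z_{\ell+1})^2/\nu_\ell}.\tag{11}
$$

The right side is continuous, and it is unchanged when $(\nu_0,\dots,\nu_m)$ is rescaled. So (11) also holds for positive real $\nu_\ell$.

Put $\alpha_0=0$ and $\alpha_\ell=(\ell-\frac12)\theta$ for $1\le\ell\le M$. Choose

$$
z_\ell=\frac{\cos(\theta/2)}{\cos\alpha_\ell}\quad(1\le\ell\le M),\qquad\nu_\ell=\tan\alpha_{\ell+1}-\tan\alpha_\ell\quad(0\le\ell\le m).
$$

Then $z_M=\cot(\theta/2)=\sum_{\ell=0}^m\nu_\ell$. For $\ell\ge1$ we have $\nu_\ell=\sin\theta/(\cos\alpha_\ell\cos\alpha_{\ell+1})$, and the addition formulas give

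$$
z_{\ell+1}-z_\ell=\nu_\ell\sin(\ell\theta),\qquad z_\ell+z_{\ell+1}=\frac{\nu_\ell\cos(\ell\theta)}{\tan(\theta/2)} .
$$

The second identity also holds at $\ell=0$. The numerator of (11) is therefore $\sum_{\ell=0}^m\nu_\ell\cos^2(\ell\theta)>0$. The denominator is the same sum divided by $\tan^2(\theta/2)$. Their ratio is $\epsilon_m$.

**Step 6: proof of (b).** Only the majority experiment $\sigma=1$ is needed. On the $+$ copy, the residual of $f^w$ has $x_\ell=\chi_\ell z_\ell$ and attains equality in (7). Use (8) and (9), let $\kappa\to\infty$, and then send every $\nu_j$ except one, $\nu_\ell$, to infinity.

For $\ell=0$ and $w_0>0$, the resulting lower bound is $w_0^2$. For $1\le\ell\le m$ and $w_\ell>0$, put

$$
\bar\chi=\frac{\chi_\ell+\chi_{\ell+1}}2,\qquad a=\frac{\bar\chi\, w_\ell}{2(1-\bar\chi^2)},\qquad z_\ell=\frac{1-a}2,\qquad z_{\ell+1}=\frac{1+a}2 .
$$

Since $w_\ell/2\le1-\bar\chi$, we have $0\le a\le1/2$, so both values of $z$ are positive. The lower bound is

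$$
(\chi_{\ell+1}z_{\ell+1}-\chi_\ell z_\ell)^2-(z_{\ell+1}-z_\ell)^2=\Big(\frac{w_\ell}2+\bar\chi a\Big)^2-a^2=\frac{w_\ell^2}{4-4\bar\chi^2}.
$$

Maximizing over $\ell$ gives $R(w)$.

**Step 7: proof of (c).** In Step 1, discard $\kappa$ and set $s$, all $\nu_\ell$, all $\mu_\ell$ and $z_1,\dots,z_M$ equal to one. Each copy is then a path on $2m+4$ vertices. Every treatment affects at most two exposures, so the first argument of Step 3, applied to all units, gives $\lambda\le8$. Also $n\,\mathrm{MSE}(\mathcal H_0)=M$.

By (9), $nV^*(\mathcal H_0)\le2$. This is an equality, because the last term of (7) equals one for every $f\in\mathcal H_m^2$, as in Step 5. By (10), every such $f$ has $nV(f)\ge2+2/M$ in one of the two experiments. Its regret there is at least $1/(4M^2)$.

Equality in (7) gives $nV(f^w)=2(1+\sum_\ell w_\ell^2)$ in both experiments. For a single depth this equals 4, so the regret is at least $1/(4M)$. ∎

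### B.7 Proof of Proposition 5.1

Let $\mathcal B_\ell$ be the set of units within distance $2\ell$ of $\mathcal S$. By (4), the models $\mathcal H'_\ell=\mathcal H^{\rm mp}_{L+2\ell}+\mathbb R^{\mathcal B_\ell}$ form a ladder. Since $\mathcal H_0'\supseteq\mathcal H^{\rm mp}_L$, Theorem 4.1 shows that their cosine average $f'$ satisfies

$$
V(f')\le V^*(\mathcal H_L^{\rm mp})+\epsilon_m\lambda\,\mathrm{MSE}(\mathcal H_L^{\rm mp}).
$$

The coloring for $\mathcal H'_\ell$ makes each unit of $\mathcal B_\ell$ its own class. On those units, the fits in $\mathcal H_\ell'$ and $\mathcal H^{\rm mp}_{L+2\ell}$ differ by at most $2B$. On the rest of an original class $C$, they differ by at most $2B|C\cap\mathcal B_\ell|/|C|$. The squared differences thus sum to at most $8B^2|\mathcal B_\ell|$ at each level.

It follows that $\|f-f'\|\le4B\sqrt\beta$. The triangle inequality for the seminorm $\langle u,\Lambda u\rangle^{1/2}$ completes the proof. ∎

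### B.8 Proof of Theorem 5.2

Fix a model $\mathcal H_\ell$ and a level, and suppress both indices. Multiplication by $1/\pi_i$ preserves the model. The normal equations therefore imply

$$
\sum_i\hat 1_i(y_i-\hat f_i)h_i=0\qquad\text{for all }h\in\mathcal H_\ell.\tag{12}
$$

Taking $h=\mathbf 1$ shows that the average of the fitted values equals the AIPW mean based on $\hat f$. Let $f$ be the population fit. The AIPW means based on $\hat f$ and on $f$ differ by $-\Delta/n$, where

$$
\Delta=\sum_i(\hat 1_i-1)(\hat f_i-f_i).
$$

It suffices to bound $\Delta$, sum over the two levels, and average over $\ell$.

**(a)** Fix a class $C$. Let $e$ be the common value of $\hat f_i-f_i$ on $C$, so that $|e|\le2B$. Put

$$
S_0=\sum_{i\in C}(\hat 1_i-1),\qquad S_1=\sum_{i\in C}(\hat 1_i-1)(y_i-f_i).
$$

Equation (12) gives $(|C|+S_0)e=S_1$, even when no unit of $C$ is observed at this level. Hence

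$$
|S_0e|\le\frac{|S_0S_1|+2BS_0^2}{|C|}.
$$

We have $\mathbb ES_0^2\le\lambda|C|$ and $\mathbb ES_1^2\le\lambda B^2|C|$, so $\mathbb E|S_0e|\le3\lambda B$. There are at most $K$ classes, so $\mathbb E|\Delta|\le3\lambda BK$.

**(b)** Choose nested Euclidean orthonormal bases for the models, and let $\mathbf U$ hold the basis of $\mathcal H_\ell$. Put

$$
\hat\Gamma=\mathbf U^\top\operatorname{diag}(\hat 1)\mathbf U,\qquad a=\mathbf U^\top(\hat 1-\mathbf 1),\qquad b=\mathbf U^\top\operatorname{diag}(\hat 1-\mathbf 1)(y-f).
$$

Each row of $\mathbf U$ has squared norm at most $\zeta$. Applying $\operatorname{var}(v^\top\hat 1)\le\lambda|v|^2$ entry by entry gives

$$
\mathbb E\|\hat\Gamma-I\|_F^2\le\lambda K\zeta,\qquad\mathbb E|a|^2\le\lambda K,\qquad\mathbb E|b|^2\le\lambda\zeta nB^2 .
$$

By Markov's inequality, outside an event of probability at most $8\lambda K\zeta$ we have $\hat\Gamma\succeq I/2$ for $\mathcal H_m$ at both levels. The same then holds for every $\ell\le m$, because the smaller matrices are principal submatrices. In that case (12) gives $|\Delta|=|a^\top\hat\Gamma^{-1}b|\le2|a||b|$. The last expression has mean at most $2\lambda B\sqrt{K\zeta n}$.

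**(c)** Let $\delta$ bound the degrees. Then $\pi_i^{(k)}\ge\min(p,1-p)^{\delta+1}$. Each row of $\Lambda$ has a bounded number of nonzero entries, each of bounded size, so $\lambda$ is bounded. The number of possible colors at depth $L+m$ is also bounded. Part (a) gives $\hat\tau^w-\hat\tau_{f^w}=O_p(1/n)$.

We use Theorem 2.7 of Chen and Shao (2004). Suppose $n$ centered variables have a dependency graph of maximum degree at most $D$, where $D\ge1$. Suppose their third absolute moments are at most $\vartheta^3$ and their sum has variance one. Then the Kolmogorov distance from the sum to $\mathcal N(0,1)$ is at most $75D^{10}n\vartheta^3$.

For $f=f^w$, the summands in (1) are bounded, and the two-hop graph is a dependency graph of bounded degree. After division by $\sqrt{nV(f^w)}$, the distance is $O(n^{-1/2})$. Slutsky's theorem gives the result. ∎
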